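# Geometry Helps RANDOM-EDGE in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the RANDOM-EDGE simplex algorithm on nondegenerate linear programs with four variables and $m$ inequalities. From every starting vertex it takes $O(m^{3/2-\delta})$ expected steps, where $\delta>0$ is a (very small) absolute constant.

This bound fails in the combinatorial model of such programs, the shellings of simplicial 3-spheres. There we determine the worst case to be $m^{3/2}$, up to a factor $O((\log m)^{3/2})$.

The difference comes from a structure theorem: in a simple 4-polytope with $m$ facets, all but $O(m^{2-\delta})$ of the 2-faces are quadrilaterals.

## 1 Introduction

A nondegenerate linear program with bounded feasible region asks for the lowest vertex of a simple polytope $P$ with $m$ facets and no horizontal edge. The simplex algorithm descends to this vertex along edges. Its simplest randomized version is the following.

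RANDOM-EDGE: Leave the current vertex along an edge drawn uniformly from those that lead downwards.

Gärtner, Henk & Ziegler [7] studied this rule on the Klee-Minty cubes, where it needs quadratically many steps [2]. It is now known to be superpolynomial when the dimension grows, both on abstract cubes [11] and on linear programs [5]. The last section of [7] turns to programs with many facets in a fixed dimension. It points out that even deformed products of two polygons were not fully analyzed, and it asks whether the running time in its models grows linearly with $m$.

In dimension three every pivot rule is linear, and the constant for RANDOM-EDGE is estimated in [10]. In **dimension four** decreasing paths can have quadratic length [14]. Gillmann [9] proved linear bounds for polars of cyclic 4-polytopes and for products of two polygons. For general 4-polytopes we know of no published bound better than $O(m^2)$; compare [8].

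The arguments in [8] and [9] use only the combinatorics of the directed graph. Gärtner [6] showed that **geometry can help** the RANDOM-FACET rule within one particular family of abstract cubes. We show that for RANDOM-EDGE in dimension four it lowers the worst-case exponent.

**Theorem 1.** *There is a constant $\delta>0$ such that* RANDOM-EDGE *takes $O(m^{3/2-\delta})$ expected steps on every simple 4-polytope with $m$ facets, for every linear objective function that is not constant on an edge, and from every starting vertex.*

By an *abstract program* with $m$ facets we mean a shelling of a simplicial 3-sphere on $m$ points; see Section 2. The sphere need not be polytopal.

**Theorem 2.** *The largest expected number of* RANDOM-EDGE *steps on an abstract program with at most $m$ facets is $\Omega((m/\log m)^{3/2})$ and $O(m^{3/2})$.*

Convexity enters through the next result. Roughly, it says that a simple 4-polytope with nearly quadratically many vertices looks almost everywhere like the four-dimensional test problems of [7], the products of two polygons.

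**Theorem 3.** *There is a constant $\delta>0$ such that every simple 4-polytope with $m$ facets has a set of $O(m^{2-\delta})$ 2-faces that together contain all its edges. All but $O(m^{2-\delta})$ of its 2-faces are quadrilaterals.*

Nevo, Santos & Wilson [13] constructed simplicial 4-polytopes whose polars have $\Omega(m^{3/2})$ triangles, so $\delta\le 1/2$ in Theorem 3. Our constants come from the regularity lemma and are extremely small. We do not determine the true exponent in Theorem 1 or Theorem 3.

Section 2 contains the combinatorial upper bound. Section 3 proves Theorem 3 with $o(m^2)$ in place of $O(m^{2-\delta})$, and Section 4 converts this into a power saving. Theorem 1 is proved in Section 5, and the lower bound of Theorem 2 in Section 6.

## 2 Combinatorial Models

Record for each vertex of a simple 4-polytope the four facets through it. These quadruples are the tetrahedra of a simplicial 3-sphere, and sorted by decreasing height they form a shelling [17]. For a general abstract program we keep the language of the polytope: the tetrahedra, triangles, segments and points of the sphere are called vertices, edges, 2-faces and facets. Each edge is directed from its earlier to its later vertex.

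The shelling condition says that every face has a unique source. Hence $m-4$ vertices have out-degree 3, and one has out-degree 4. The average out-degree is 2, so at most $m-2$ vertices have out-degree less than 2. Vertices of out-degree 2 are the sources of distinct 2-faces, so there are fewer than $m^2$ of them.

**The flow.** Fix a starting vertex. As in [10], let $f(e)$ be the probability that the edge $e$ is used. A vertex is *ordinary* if it has out-degree 2 and is not the start. The at most $2m$ other vertices are *special*. If an ordinary vertex receives flows $\alpha\le\beta$, then it sends $(\alpha+\beta)/2$ along both outgoing edges.

Given a threshold $\theta$, call an edge *heavy* if $f(e)\ge\theta$. An ordinary vertex is *heavy* if its outgoing edges are, and *mixed* if $\alpha<\theta\le\beta$. Let $\mathrm{hv}(\theta)$ and $\mathrm{mx}(\theta)$ count these vertices. The expected number of steps is at most

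$$2m+2\int_0^1 \mathrm{hv}(\theta)\,d\theta. \tag{1}$$

We compare energy with isoperimetry, in the manner of Nash [12].

**Lemma 4.** *For every $\lambda\in(0,1]$ there is a $\theta\in[\lambda/2,\lambda]$ with $\mathrm{mx}(\theta)\le 8\sqrt{m\,\mathrm{hv}(\lambda/4)}$. Moreover, $\mathrm{hv}(\lambda)=O(m/\lambda^2)$.*

*Proof.* Put $\psi(x)=\max(\lambda-x,0)^2$. At each vertex take the sum of $\psi(f(e))$ over the incoming edges minus the sum over the outgoing ones. These differences add up to zero. At a special vertex the difference is at least $-4\lambda^2$. At an ordinary vertex it is nonnegative, nondecreasing in $\beta$, and equal to $(\beta-\alpha)^2/2$ if $\beta\le\lambda$. It is thus at least $s^2/2$, where $s$ is the length of $[\alpha,\beta]\cap[\lambda/2,\lambda]$. Hence $\sum s^2\le16m\lambda^2$.

Vertices with $s>0$ are heavy for the threshold $\lambda/4$, and the mean of $\mathrm{mx}$ on $[\lambda/2,\lambda]$ is $2\sum s/\lambda$. Cauchy-Schwarz gives the first claim.

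Now sweep through the vertices in order. The edges from swept to unswept vertices carry total flow at most 1. So at most $3/\theta$ facets contain a heavy one of them; call these facets active. The two incoming edges of an ordinary vertex together lie in all four of its facets, so a facet can become active only at a mixed or special vertex. Consequently at most $12(\mathrm{mx}(\theta)+2m)/\theta$ pairs of facets are ever active together. Every heavy vertex is the source of the 2-face of such a pair, whence

$$\mathrm{hv}(\lambda)\le\mathrm{hv}(\theta)\le\frac{24}{\lambda}\Big(8\sqrt{m\,\mathrm{hv}(\lambda/4)}+2m\Big).$$

The finite number $Q=\sup_\lambda\lambda^2\mathrm{hv}(\lambda)/m$ therefore satisfies $Q\le768\sqrt Q+48$. ∎

With $\mathrm{hv}\le m^2$ and (1), this proves the upper bound of Theorem 2.

**Grids.** A *cover* of a simple 4-polytope is a set $\mathcal F$ of 2-faces, called *strands*, that together contain all edges. Let $\tau(m)$ be the least number such that every simple 4-polytope with at most $m$ facets has a cover of at most this size. A vertex is a *grid vertex* if

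- it lies on exactly two strands, and these have no other point in common,
- its four other 2-faces are quadrilaterals, and
- it is neither the highest nor the lowest vertex of either strand.

Suppose that all vertices within graph distance $2R$ of $u$ are grid vertices. Then the quadrilaterals around $u$ fit together as in $\mathbb Z^2$. We get the *$R$-patch* of $u$, with vertices $v(i,j)$ for $|i|,|j|\le R$. Each *column* ($i$ fixed) and each *row* ($j$ fixed) is a monotone arc of a strand. The strands of a row and a column share just one vertex, so the $v(i,j)$ are distinct.

Any two consecutive columns lie in a *column facet*. It contains no other vertex of the patch, since it meets the strand of each row in one edge. *Row facets* are defined likewise.

**Lemma 5.** *All but $O(|\mathcal F|)$ 2-faces are quadrilaterals, and all but $O(R^2|\mathcal F|)$ vertices have an $R$-patch.*

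*Proof.* Let the facet $a$ contain $f_a$ strands, so that $\sum f_a=2|\mathcal F|$. By planarity of the facets, at most $\sum3f_a$ edges lie in two strands. At a vertex on no such edge there are exactly two strands, and they meet only there.

Let $a\cap b$ be a 2-face that is not a strand. Each of its edges lies in a strand inside $a$ or inside $b$. At a vertex of the kind just described these two cases alternate, so only $O(|\mathcal F|)$ such faces are triangles. If $a\cap b$ has $s\ge5$ edges, then in $a$ or in $b$ it borders at least $\lceil s/2\rceil\ge3$ strands. A planar bipartite graph with $f_a$ nodes on one side and degrees at least 3 on the other has at most $6f_a$ edges. So these faces have $O(|\mathcal F|)$ vertices altogether.

Thus only $O(|\mathcal F|)$ vertices are not grid vertices. A vertex without an $R$-patch is joined to a nearest one of them by a path of length at most $2R$ that follows one 2-face and then another. Each vertex is the end of $O(R^2)$ such paths. ∎

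## 3 Scattered Sets of Edges

Call a set of edges *scattered* if no two of them lie in a common 2-face. The 2-faces through the edges of a maximal scattered set form a cover. So it suffices to bound scattered sets.

**Conventions.** Put the origin in the interior of $P$, and identify each facet with the affine function that vanishes on it and equals 1 at the origin. Facets thus become points of an affine 4-space $\mathbb A$, which also contains the constant function $\mathbf 1$. We fix five further *bounding functions* in $\mathbb A$ that define a large simplex around $P$. They and a set $S$ of facets define a polytope $P_S\supseteq P$. After a perturbation that preserves the directed graph, all coefficients are algebraically independent.

A facet $a$ *cuts* a point $x$ if $a(x)\le0$. We use two standard facts.

**(F1)** The vertices of a polytope in a closed halfspace induce a connected subgraph. The part of the polytope in the halfspace lies in the convex hull of these vertices and their neighbors.

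**(F2)** If $j$ closed halfspaces have a common point in a polytope, then they have one in a face of dimension less than $j$. (Minimize the maximum of the defining functions.)

Let six distinct facets define the planes $H_r=\{a_r=a_r^*=0\}$, $r=1,2,3$. Affine functions on $\mathbb R^4$ form a 5-dimensional space, so there are nonzero $\gamma_r\in\operatorname{span}(a_r,a_r^*)$ with $\gamma_1+\gamma_2+\gamma_3=0$.

**Lemma 6.** *Let $X_r\subseteq H_r$ be nonempty sets such that $\gamma_s$ has constant nonzero sign on $X_r$ whenever $s\ne r$. Then some $\gamma_r$ has opposite signs on the two sets $X_s$ with $s\ne r$.*

*Proof.* Otherwise $\gamma_r$ has a single sign $e_r$ on both. Evaluating the sum on $X_3,X_1,X_2$ gives $e_1=-e_2=e_3=-e_1$. ∎

**Twins.** Let $B$ be a set of at least five facets or bounding functions. After homogenization their inequalities define the cone over a simple 4-polytope $C(B)$. Facets outside $B$ are *twins for $B$* if no hyperplane of $\mathbb A$ spanned by four members of $B$ separates them.

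**Lemma 7.** *Let two or three twins for $B$ all be adjacent in $P$ to some $b\in B$. Add them to $B$. In the facet $b$ of the resulting polytope, one of the twins is adjacent to all the others.*

*Proof.* One twin is negative at some vertex $v$ of the facet $b$ of $C(B)$, and hence all are. For each twin choose a point of $P$ on it and on $b$. Slide every point of their convex hull towards $v$ until some twin vanishes. The image is connected, lies in the union of the faces that the twins define on $b$, and meets each of these faces. ∎

A quadruple $(b,b';c,c')$ of facets is *linked at* $\{a,a^*\}$ if

$$\alpha b+\alpha'b'-\beta c-\beta'c'\in\operatorname{span}(a,a^*)\quad\text{for some }\alpha,\alpha',\beta,\beta'>0. \tag{2}$$

This depends only on the signs of the determinants formed by $a,a^*$ and three of the four.

Given a scattered set, write $c=a\circ b$ if $a\cap b\cap c$ is one of its edges, and call $c$ the *$a$-partner* of $b$. Any two of $a,b,c$ determine the third.

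**Lemma 8.** *Suppose that each of 25 facets $b_i$ has a partner for each of three facets $a,a',a''$, and that no partner is among these 28 distinct facets. Suppose that $a,a',a''$ are twins for every set obtained from the $b_i$ by replacing some of them with their partners for one fixed twin. Then, after renaming, some quadruple $(b_3,b_7;\,a\circ b_1,\,a\circ b_5)$ is linked at $\{a,a'\}$.*

*Proof.* By Lemma 7 one twin, say $a$, is adjacent to both others on nine of the $b_i$. Keep only these nine and the twins. The facet $a$ is then a simple 3-polytope with 11 faces and 18 vertices. Its faces $a'$ and $a''$ are adjacent to all nine $b_i$, so together they contain all 18 vertices.

The partner $c_i=a\circ b_i$ vanishes inside the face $a\cap b_i$, so it is negative at some vertex $q_i$ of this face. Five of the $q_i$ lie in the same plane, say $H=\{a=a'=0\}$. The $b_i$ bound a 9-gon in $H$, and among any five of its edges two are at cyclic distance 4. Number the edges cyclically so that these are $b_1$ and $b_5$.

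Apply Lemma 7 to $a,a'$, with $b_1,b_5$ replaced by $c_1,c_5$. It gives points $p,p'$ on the edges $b_3,b_7$ of the 9-gon at which $c_1,c_5\ge0$. In homogeneous coordinates let $z$ span $H\cap\{b_3=b_7=0\}$. In the basis $p,p',z$, the points $q_1,q_5$ have nonnegative first and second coordinates, and third coordinates of opposite sign. Hence $c_1(z)$ and $c_5(z)$ have opposite signs.

So a positive combination of $c_1,c_5$ vanishes at $z$ and is nonnegative at $p,p'$. On $H$ it is a nonnegative combination of $b_3,b_7$. By genericity the coefficients are positive. ∎

**Proposition 9.** *Scattered sets have $o(m^2)$ edges. In particular, $\tau(m)=o(m^2)$.*

*Proof.* The use of regularity here is modeled on Ruzsa & Szemerédi [15]. Suppose that a scattered set has more than $\varepsilon m^2$ edges, with $\varepsilon$ fixed and $m$ large. Repeatedly discard facets that lie on fewer than $\varepsilon m$ of its edges, together with these edges. From now on "facet" means one of the at least $\varepsilon m$ survivors. Let $G$ be the graph of the pairs $ab$ for which $a\circ b$ is defined.

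**Partitions.** Say that a hyperplane of $\mathbb A$ *meets* a set if it meets its convex hull. We use two known results.

- For every $\eta>0$, a finite set in general position in $\mathbb R^4$ can be partitioned into boundedly many classes so that all but an $\eta$-fraction of the 5-tuples lie in classes whose transversals all have the same orientation [4]. No hyperplane meets five such classes. Hence the classes met by any one hyperplane contain at most an $\eta^{1/5}$-fraction of the points. We call such a partition, and each of its refinements, *$\eta$-fine*.
- Every partition of a graph has an $\eta$-regular refinement, with a number of classes bounded in terms of $\eta$ and the given number [16]. That is, all but an $\eta$-fraction of the pairs of nodes lie in $\eta$-regular pairs of classes.

We choose successively finer partitions $\mathcal P_0,\dots,\mathcal P_3$ of the facets, and numbers $\eta_i$ that are small in terms of $\varepsilon$ and the sizes of the earlier partitions. For $i=0,2,3$ the partition $\mathcal P_i$ is to be $\eta_i$-fine, and $\mathcal P_3$ is to be $\eta_3$-regular for $G$. Moreover, if $d_i(a,b)$ is the density of $G$ between the $\mathcal P_i$-classes of $a$ and $b$, then the mean of $(d_3-d_1)^2$ is to be at most $\eta_1$.

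The last condition is obtained as in [1]. If it fails, replace $\mathcal P_1$ by $\mathcal P_3$ and repeat. Each repetition raises the mean of $d_1^2$ by at least $\eta_1$.

**The experiment.** A *trial* is generated as follows.

1. Choose a facet $a$ uniformly.
2. For each of 1297 *places* $\pi$, independently choose a uniform $G$-neighbor $b$ of $a$. Let $Y_\pi,Z_\pi$ be the $\mathcal P_0$-classes of $b$ and $a\circ b$, and let $Y'_\pi,Z'_\pi$ be their $\mathcal P_2$-classes.
3. For each $\pi$ choose 25 independent uniform *followers* from $\{b\in Y'_\pi: a\circ b\in Z'_\pi\}$.
4. Draw $a',a''$ independently from the conditional distribution of $a$, given its $\mathcal P_3$-class, all $Y'_\pi,Z'_\pi$, and all followers.

The three *leaders* $a,a',a''$ are exchangeable. We run three trials that share the data $D$, consisting of the $\mathcal P_1$-class of $a$ and all $Y_\pi,Z_\pi$, and that are conditionally independent given $D$.

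Finally, every follower and each of its three partners receives a *substitute*. This is drawn uniformly from those members of its $\mathcal P_3$-class that are $G$-adjacent to all six leaders of the other two trials.

We claim that with positive probability the following hold.

- **(T1)** No hyperplane meets five of the $Y_\pi$, or five of the $Z_\pi$.
- **(T2)** Lemma 8 applies to every place in every trial.
- **(T3)** All substitutes exist.
- **(T4)** The quadruples given by Lemma 8 stay linked after substitution.
- **(T5)** The leaders of a trial are twins for the set of the bounding functions and all leaders and substitutes of the other trials.
- **(T6)** Let $a,a^*$ be leaders of one trial, let $g$ belong to the set in (T5), and let $Y'$ be one of the $Y'_\pi,Z'_\pi$ of another trial. Then the hyperplane through $a,a^*,g,\mathbf 1$ misses $Y'$, unless $g$ is a substitute drawn for $Y'$ itself.

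Call a random tuple *$i$-bounded* if, outside an event of any prescribed small probability, its density against the uniform distribution is bounded in terms of this probability, $\varepsilon$, and the size of $\mathcal P_i$. For leaders of one trial, "uniform" means independent and uniform in the $\mathcal P_3$-class of a uniform facet. Coincidences between facets have probability $o(1)$, and we ignore them.

Given $a$, the places are independent, and each follower or $a$-partner has density at most $1/\varepsilon$. This gives (T1).

The sets in step 3 are chosen with probability proportional to their size, so they are rarely tiny. Thus $a$ and the followers form a 2-bounded tuple. The conditional density in step 4 is a quotient whose denominator is rarely tiny, so the tuple stays 2-bounded when $a',a''$ are added. It also stays 2-bounded when followers are replaced by their $a$-partners, an injective operation. As $\mathcal P_3$ is $\eta_3$-fine, (T2) follows.

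Let $g$ be a follower or partner, and $a^\circ$ a leader of another trial. With a leader of its own trial, $g$ forms a random edge of $G$ of density at most $1/\varepsilon$. Both leaders have the same $\mathcal P_1$-class. So $d_1(a^\circ,g)\ge2d$ with probability at least $1-2d/\varepsilon$, and we fix a small $d=d(\varepsilon)$.

Given the trial of $g$, the density of $a^\circ$ in its $\mathcal P_1$-class $X$ is at most $1/\operatorname{prob}((Y_\pi,Z_\pi)_\pi\mid X)$. Hence $(a^\circ,g)$ is 0-bounded, and $d_3(a^\circ,g)\ge d$ with probability close to 1. The six other leaders together with $g$ are 2-bounded. By regularity, with probability close to 1, a fraction at least $(d/2)^6$ of the class of $g$ is eligible. This gives (T3).

It also shows that, at the cost of a factor depending only on $\varepsilon$, we may treat the substitutes as uniform in their classes. The trials are then independent given $D$. A leader is 1-bounded given $D$, which yields (T5). For (T4), substitute one facet at a time. A determinant changes sign only if the hyperplane through its four other entries meets the $\mathcal P_3$-class concerned, and the five entries are 2-bounded.

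For (T6), represent $Y'$ by a follower or partner $y$. The pair $(g,y)$ is 0-bounded. The crucial case is that $g$ comes from a follower and $y$ is its partner, or conversely. Here we use that the set is scattered: a pair $(b,a\circ b)$ determines $a$. So $(g,y)$ is 1-bounded given $D$, and it is then independent of $a,a^*$. As $\mathcal P_2$ is $\eta_2$-fine, (T6) follows.

**The contradiction.** Fix an outcome with (T1)–(T6). Each place selects a pair of leaders in every trial. Since $1297>27\cdot48$, some 49 places select the same pairs $\{a_r,a_r^*\}$, $r=1,2,3$. For each of these places and each $r$ we keep one substituted quadruple linked at $\{a_r,a_r^*\}$.

Let $\Pi_r$ be the polygon in $H_r$ bounded by the bounding functions and by the selected leaders and quadruples of the other two trials. By Lemma 7, (T3) and (T5), every member of these quadruples $(b,b';c,c')$ defines an edge of $\Pi_r$. By (T6), no other edge normal lies between those of $b$ and $b'$. So $b=b'=0$ is a vertex of $\Pi_r$, and so is $c=c'=0$. Let $X_r(\pi)$ be the convex hull of the four vertices obtained in this way from the place $\pi$.

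The normals of $Y_\pi$ in $H_r$ generate a cone, and so do those of $Z_\pi$. These cones share a ray, by (2) for trial $r$. Their union contains the normal cones of the four vertices.

For $s\ne r$ the equations $\gamma_s=0$ define one line in $H_r$, which meets the boundary of $\Pi_r$ at most twice. Choose an edge $g$ through each such point. If $\gamma_s$ vanishes somewhere on $X_r(\pi)$, then the normal of one such $g$ lies in one of the two cones. So the hyperplane through $a_r,a_r^*,g,\mathbf 1$ meets $Y_\pi$ or $Z_\pi$. By (T1) this excludes at most $3\cdot2\cdot8=48$ places.

For a remaining place, Lemma 6 shows that some $\gamma_r$, say $\gamma_2$, has opposite signs on $X_1(\pi)$ and $X_3(\pi)$. Let $\gamma$ be the function (2) of this place in trial 2. It is negative where $b=b'=0$ and positive where $c=c'=0$. So it vanishes at points $y_1\in X_1(\pi)$ and $y_3\in X_3(\pi)$. But $a_2$ is positive at both points, and $\gamma_2\in\operatorname{span}(\gamma,a_2)$. Thus $\gamma_2(y_1)$ and $\gamma_2(y_3)$ have the same sign, a contradiction. ∎

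## 4 Random Samples and a Power Saving

We now look at the patches of a sample polytope $P_S$. Let $K(v)$ be the set of facets of $P$ that cut $v$. A facet is *straight* for a patch if the patch vertices that it cuts form a union of columns or a union of rows. A *wall* for the row $j$ is an affine function that is negative on all rows $j'<j$ of the patch and positive on all rows $j'>j$. Walls for columns are defined likewise.

**Lemma 10.** *Let $R$ be large and $R^{15}\tau(2N)\le N^2$. Let $\mu$ be a probability measure on the facets with all atoms at most $1/N$, and put $\kappa=R^{1/40}/N$. Then there are a set $S$ and a set of* centers *among the vertices of $P_S$ with the following properties.*

*(a) $P_S$ has $O(N^2)$ vertices, and $\sum_v\mu(K(v))^4=O(N^{-2})$.*

*(b) The centers have $R^7$-patches and mutual distances greater than $R/4$. All but $O(N^2/R)$ vertices are within distance $R/4$ of a center.*

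*(c) In the $R$-patch of a center, every row and every column has a wall, every vertex has $\mu(K(v))\le\kappa$, and the facets that are not straight have measure at most $\kappa$.*

By (b) there are $O(N^2/R^2)$ centers, and each vertex lies in $O(1)$ of their $R$-patches.

*Proof.* Put each facet $c$ into $S$ independently with probability $N\mu(c)$, and use a smallest cover of $P_S$. By Lemma 5, an expected number of $O(N^2/R)$ vertices have no $R^7$-patch. We show the same bound for each of the failures in (c). Then Markov's inequality and a maximal choice of centers finish the proof.

**Large sets.** We argue as Clarkson & Shor [3]. Consider a potential vertex that violates facets of measure $x$. Its probability of being a vertex is at most $16e^{-Nx/2}$ times what it is for half the sampling rate. By the upper bound theorem, $\mathbf E\sum_v(N\mu(K(v)))^p=O(N^2)$ for every fixed $p$. This gives (a). For $p=120$ it shows that on average $O(N^2/R^3)$ vertices have $\mu(K(v))>\kappa$, and each of them lies in $O(R^2)$ patches.

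**Straightness.** Members of $S$ are straight. If $c\notin S$ is not straight, then it cuts one or three vertices of some quadrilateral of the patch. This becomes a triangle or pentagon of $P_{S\cup\{c\}}$ with an edge on $c$, and it accounts for $O(R^2)$ patches. Multiply by $N\mu(c)$ and sum over $c$. We are then counting triangles and pentagons of the random polytope, each at most five times. By Lemma 5, the expected measure of the facets that are not straight, summed over all patches, is $O(R^2\tau(2N)/N)$. This suffices.

**Walls.** Work in a patch of radius $R'=R^7$. Call a column *bad at $j$* if, on the rows $j-R,\dots,j+R$, no affine function is negative on the $2R$ preceding columns and positive on the $2R$ following ones.

Take three columns at mutual distances greater than $2R$, and the functions $\gamma_r$ of their planes. These change sign at most twice along each column. So for all but $O(R)$ values of $j$, Lemma 6 applies to the three stretches of $2R+1$ vertices. Some $\gamma_r$ then vanishes on its own column and has opposite signs on the other two. In each row, which lies on a convex polygon, it has one sign on the $2R$ vertices before its own column and the other sign on the $2R$ vertices after it. So this column is not bad at $j$.

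If $\beta_j$ columns are bad at $j$, we obtain $\sum_j\max(\beta_j-10R,0)^3=O(RR'^3)$, and hence $\sum_j\beta_j=O(R'^2/R^2)$. Each bad pair spoils $O(R)$ possible centers. Rows are treated alike. Finally, the vertices that have $R'$-patches are covered by the central halves of $O(N^2/R'^2)$ such patches. ∎

*Proof of Theorem 3.* Fix a large $R$, and then by Proposition 9 a constant $N$ with $R^{15}\tau(2N)\le N^2$. Fix a scattered set. For sets of facets $A_1,A_2,A_3$, let $t$ be the number of triples in $A_1\times A_2\times A_3$ that define one of its edges. We show by induction on the product of the sizes that

$$t\le\sqrt N\,\big(|A_1||A_2||A_3|\big)^{2/3-\delta'} \tag{3}$$

for some $\delta'\in(0,1/6]$. If some $|A_i|<N$, this follows from $t\le|A_i||A_j|$ for $j\ne i$.

Otherwise apply Lemma 10 to the average $\mu$ of the uniform measures on the three sets. We will cover the triples of all edges of $P$, up to order, by boxes $U\times V\times W$. The number of boxes will be bounded in terms of $N$, and their volumes $x=\mu(U)\mu(V)\mu(W)$ will satisfy $\sum x^{2/3}\le1/100$. For small $\delta'$ we then have $\sum x^{2/3-\delta'}\le1/54$. Since $|A_i\cap U|\le3\mu(U)|A_i|$, the induction hypothesis for the six orderings of each box gives (3).

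Triangulate the 2-faces of $P_S$ so that every vertex lies in $O(1)$ triangles, and so that all but $O(N^2/R)$ triangles have diameter at most $R/4$ in the graph. To do this, cut off consecutive arcs of length $\lfloor R/4\rfloor$ from each large polygon, and triangulate all pieces in zigzag fashion. By (F2), the three facets of an edge of $P$ cut a common point in one of these triangles.

All but $O(N^2/R)$ triangles lie in the $R$-patch of a center, within a quadrilateral, a row or a column. For each of the others we use the box $U^3$, where $U$ is the union of its three sets $K(v)$. By (a) and Cauchy-Schwarz these boxes contribute $O(R^{-1/2})$ to $\sum x^{2/3}$.

For a patch let $L$ be the set of facets that cut one of its vertices, so that $\mu(L)=O(R\kappa)$. Triples containing a facet that is not straight lie in one box of volume $O(R^2\kappa^3)$. In any other triple two facets are of the same kind, say both cut columns. Their common point lies in a quadrilateral, or in the convex hull of a row or column. By (F2) they cut equal or cyclically consecutive columns. Hence these triples lie in $O(R)$ boxes $U\times U\times L$ with $\mu(U)\le2\kappa$.

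All patches together contribute
$$O(N^2R^{-2}\cdot R^{5/3}\kappa^2)=O(R^{-1/3+1/20}).$$
As $R$ is large, (3) is proved. It gives $\tau(m)=O(m^{2-3\delta'})$, and Lemma 5 gives the statement on quadrilaterals. ∎

## 5 Bounds for RANDOM-EDGE

The idea is as follows. A running time near $m^{3/2}$ requires quadratically many vertices, each visited with probability about $m^{-1/2}$. In a grid, however, the flow advances across rows and columns at the same time. It thereby passes the heights of many vertices that it does not visit, and we shall see that it has no room to turn back.

Let $\sigma=\lfloor m^\eta\rfloor$ for a small constant $\eta>0$, and put

$$N=\lceil\sigma^5\sqrt m\,\rceil,\quad k=\sigma m/N,\quad h=\sigma^3,\quad \ell=\sigma^{11},\quad M=\sigma^{19},\quad \rho=\sigma^{20},\quad R=\sigma^{40}.$$

Note that $k\le\sqrt m/\sigma^4$. By Theorem 3, Lemma 10 applies to the uniform measure, with $\kappa m=k$. From now on a *patch* is the $R$-patch of a center.

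Let $\lambda=1/(\sigma\sqrt m)$, and take $\theta$ from Lemma 4, so that $\mathrm{mx}(\theta)=O(m^{3/2})$. We shall prove

$$\mathrm{hv}(\theta)=O(m^2/\sigma). \tag{4}$$

Sets of this size are called *negligible*.

**Regions.** A facet that cuts a vertex of a patch is *exceptional* for it if it is not straight or cuts a corner. There are at most $5k$ such facets. Each of the others is *vertical* and cuts an interval of columns, or *horizontal* and cuts an interval of rows. Let $I(a)$ be this interval, extended by one at both ends.

**Lemma 11.** *Let $B$ be the vertex set of a rectangle in a patch. Let $\chi,\chi'$ be affine functions, with $\chi<0$ on the first and last row of $B$ and $\chi'<0$ on the first and last column. Suppose that $Y=\{x\in P_S:\chi(x),\chi'(x)\ge0\}$ contains a point of $\partial P_S\cap\operatorname{conv}B$. Then $Y\subseteq\operatorname{conv}B$.*

*Moreover, each facet of $P_S$ that meets $Y$ is either a column facet whose vertices with $\chi\ge0$ all belong to $B$, or a row facet whose vertices with $\chi'\ge0$ all belong to $B$.*

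*Proof.* Let $F$ be a facet through a point of $Y\cap\operatorname{conv}B$. Then $F$ contains a vertex of $B$ with $\chi\ge0$, and one with $\chi'\ge0$. Say $F$ is a column facet. It contains an inner column of $B$, so both its columns belong to $B$. Its edges in the first and last row of $B$ separate its graph. By (F1), its vertices with $\chi\ge0$ lie between them, and $F\cap\{\chi\ge0\}\subseteq\operatorname{conv}B$.

Thus the part of $Y\cap\partial P_S$ in $\operatorname{conv}B$ is open and closed. The fibers of $(\chi,\chi')$ have dimension at least two. So $Y\cap\partial P_S$ is connected, and its convex hull is $Y$. ∎

A *tile* of a patch is a square $[p-\rho,p+\rho]\times[q-\rho,q+\rho]$ with $p,q\in\rho\mathbb Z$ and $|p|,|q|\le R/2$. The first row of a tile is a monotone convex arc. So it lies in the triangle formed by its endpoints and its *ear*, the intersection of the lines of its first and last edge.

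Let $T$ be the convex hull of this triangle and the corresponding one for the last row. Choose $O(1)$ generic affine functions $\chi$, negative on $T$, such that each vertex of $P$ outside $T$ makes one of them positive. Choose functions $\chi'$ in the same way for the columns. The *regions* of the tile are those sets $Y$ of Lemma 11 that satisfy its hypothesis.

Each region is cut by $O(\rho k)$ facets, and there are $O(N^2/\rho^2)$ regions.

**Lemma 12.** *(a) If $x\in Y$ lies on a vertical facet $a$, then $x$ is in the convex hull of the patch vertices with column in $I(a)$ and row in the tile. The analogous statement holds for horizontal facets.*

*(b) Every point lies in $O(1)$ regions.*

*(c) All heavy vertices $v$, except for a negligible set, can be assigned to a region $Y\ni v$ as follows. The 2-face with source $v$ is $a\cap b$, where $a$ is vertical, $b$ is horizontal, and $I(a)\times I(b)$ lies in the tile.*

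*Proof.* (a) Take a line through $x$ on which $a,\chi,\chi'$ are constant. It meets $\partial P_S$ in points $y\in Y$, which lie in the convex hull of the tile. If $y$ is on a column facet, then $a$ cuts one of its two columns, so both are in $I(a)$. If $y$ is on a row facet, apply (F1) to $a$ in this facet.

(b) Four linear functions on $\mathbb R^4$ have a common direction in which none decreases. So two intersecting regions share a point of some facet of $P_S$. By Lemma 11 and (F2), their tiles contain equal or adjacent vertices.

(c) Distinct heavy vertices give distinct pairs $\{a,b\}$, so we count pairs. By (F2), $a$ and $b$ cut equal or adjacent vertices of $P_S$. By Lemma 10(a) and (b), for all but $O(m^2R^{-1/2})$ pairs this happens within distance $R/4+1$ of a center.

In each patch we discard the following pairs.

- Those with an exceptional facet, or with two facets of the same kind. There are $O(Rk^2)$ of them.
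- Those with $|I(a)|>\rho/2$ or $|I(b)|>\rho/2$. There are $O(R^2k^2/\rho)$ of them.

For the others, $I(a)\times I(b)$ lies in a tile. We also discard the pair if $b$ cuts the ear of the first or last row of this tile, or $a$ cuts that of the first or last column. Along one row, the ears and endpoints for every second tile are in convex position, and $b$ cuts none of the endpoints. So $b$ cuts at most two ears there, and we lose $O(R\rho k^2)$ pairs. In total we have discarded $O(N^2k^2/\rho)$ pairs, which is negligible.

Now $b>0$ on $T$, so $\chi(v)>0$ for some $\chi$, and likewise $\chi'(v)>0$. Follow a ray from $v$ on which $-a,-b,\chi,\chi'$ do not decrease, until it reaches $\partial P_S$. Lemma 11 for the functions $-b,-a$ and the rectangle $I(a)\times I(b)$ places its endpoint in the convex hull of the tile. So $\chi,\chi'$ define a region. ∎

**Indices.** In each patch select columns $i_0=-R<i_1<\dots$, ending with $R$. Here $i_{s+1}$ is the first column after $i_s$ such that no vertical facet cuts both.

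Suppose that a vertical facet $a$ has a point in $P\cap Y$, for some region $Y$. By Lemma 12(a), no other facet cuts all of $I(a)$. Hence $a$ cuts $i_s$ or $i_s-1$ for some $s$, and $i_s\in I(a)\subseteq[i_{s-1},i_{s+1}]$. Call such an $s$ the *index* of $a$. Do the same for the rows.

From now on we number only the selected columns and rows, and call their intersections *nodes*. Each index belongs to at most $2k$ facets of each kind, and a facet of index $i$ is confined between $i-1$ and $i+1$. Fix generic walls $\gamma_r$ and $\gamma'_s$ for the selected rows and columns.

**Windows.** Cut $\mathbb R^4$ by generic horizontal hyperplanes into $O(N^2/M)$ *windows*, each containing at most $M$ vertices of $P_S$. For a window $J$, give the vertices above, in and below $J$ the status $-1,0,1$.

*After suitable reflections of a patch, depending on $J$, the status is nondecreasing in both coordinates.* Indeed, a quadrilateral has only one source and no directed cycle, so it cannot have both pairs of opposite edges antiparallel. Hence all columns, say, have the same direction.

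If two consecutive rows have opposite directions, follow the first beyond the patch, cross over, and return along the second. This path passes more than $M$ vertices, which lie in height between the two parts of the patch. So all maximal bands of equally directed rows, except at most one, lie entirely above or entirely below $J$. This proves the assertion.

We always use these reflections. An edge crosses a wall *backwards* if the wall function decreases along it.

**Crossing a wall.** Let an edge of $P$ cross a generic hyperplane $\Gamma$ at $x$. Two of the three edges of $P\cap\Gamma$ at $x$ both rise or both fall. So $x$ is the highest or lowest point of $a\cap P\cap\Gamma$ for some facet $a$, which we call its *owner*. A facet owns at most two points of $\Gamma$.

A vertical facet $a$ is *two-sided* for a tile centered at $(p,q)$ if it has two points in $P$ as follows. Both lie in convex hulls of patch vertices with columns in $I(a)$. For one point these vertices have rows at most $q-2\rho$, and for the other at least $q+2\rho$. (Here we use the original numbering.) By Lemma 12(a), among the values of $q$ for which $a\cap P$ meets a region, only the first three and the last three can fail. The definition for horizontal facets is analogous.

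A crossing of a row wall inside a region is a *defect* unless its owner is vertical and two-sided. Define defects on column walls analogously.

Exceptional owners, and owners parallel to the wall, account for $O(k)$ defects per wall and region. For each $p$, $O(\rho k)$ vertical facets fail to be two-sided, each in at most six tiles with $O(\rho)$ walls. So there are $O(R^2k/\rho+R\rho k)$ defects per patch, and $O(N^2k/\rho)$ in all.

**Lemma 13.** *Apart from defects, a wall is crossed backwards by only $O(k)$ edges inside $Y\cap J$.*

*Proof.* Take a row wall and a backward crossing $x$ whose owner $a$ has index $i$. Suppose that $x$ is the highest point of $a\cap P$ on the wall; the other case is symmetric. Then $a\cap P$ has points higher than $x$ on the positive side. By convexity it has none on the negative side.

By two-sidedness, the vertex in column $i+1$ and original row $q-2\rho$ is therefore not above $J$. As $x\in J$, Lemma 12(a) shows that the vertex in column $i-1$ and original row $q-\rho$ is not below $J$. If this happened for two indices $i$ and $i^*\ge i+2$, then column $i+1$ would have $\rho+1>M$ vertices in $J$. So at most two indices occur. ∎

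**Paths.** Consider the truncated flow $\varphi=\min(f/\theta,1)$. By concavity, its outflow at an ordinary vertex is at least its inflow. The imbalances sum to zero, so their absolute values sum to $O(m)$. Thus $\varphi$ decomposes into decreasing paths of total weight $O(m)$. Its flux through a horizontal hyperplane is at most $1/\theta$.

Intersect these paths with the sets $Y\cap J$, and break them at defects. We call the results *pieces*. The hyperplanes $\chi=0$ and $\chi'=0$ are crossed inside $Y$ by $O(\rho k)$ edges, as one sees by counting owners. By Lemma 12(b), the total weight of all pieces is

$$O\big(m+\sigma\sqrt m\,N^2/M+N^2k/\rho\big)=O(m^{3/2}/\sigma^8). \tag{5}$$

**Occupied cells.** For every $Y$, $J$ and facet $a$, consider the components of the union of the heavy edges on $a$, intersected with $Y\cap J$. The highest point of such a component is a mixed or special vertex, or lies on the boundary of $Y$ or $J$. So there are $O(m^{3/2})$ components in all.

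Let $v\in J$ be assigned to $Y$, with facets $a,b$ of indices $i,r$. Call $v$ *inner* if both of the following hold.

- Its component on $a$ contains vertices assigned to $Y$ with vertical facet $a$ and with horizontal indices $\le r-h$ and $\ge r+h$.
- Its component on $b$ has the analogous property.

Each component makes $O(hk)$ vertices fail, and $m^{3/2}hk$ is negligible. So it remains to count the inner vertices. If $v$ is inner, we call the cell $(i,r)$ *occupied* for $(Y,J)$.

A point of $Y\cap J$ on facets of indices $i,r$ shows, by Lemma 11 for these two facets, that the node $(i+1,r+1)$ is not above $J$ and that $(i-1,r-1)$ is not below $J$. This has two consequences.

First, if $(i,r)$ is occupied, then the nodes $(i+1,r-1),\dots,(i+h-1,r-1)$ lie in $J$ and in the tile. Hence there are only $O(N^2/h)$ triples $(Y,J,r)$ for which the row $r$ has an occupied cell.

Second, call column $i$ *short* if fewer than $\ell-1$ of its nodes lie in $J$. Then

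$$\text{if $(i,r)$ and $(i^*,r^*)$ are occupied, column $i$ is short, and } i^*\ge i-3, \text{ then } r^*<r+\ell. \tag{6}$$

For otherwise the components on the two horizontal facets would show that $(i,r+1),\dots,(i,r^*-1)$ all lie in $J$.

Short rows are defined in the same way. Summed over all patches and windows, there are $O(MN^2/\ell^2)$ cells in which neither the column nor the row is short. Each holds at most $4k^2$ vertices per region, which is negligible. By symmetry it suffices to count the inner vertices in short columns.

**The count.** Suppose that $a$ carries such a vertex with row index $r$. Its component crosses the wall $\gamma_r=0$. For every such $(Y,J,a,r)$ we *mark* one crossing by a heavy edge on $a$ in $Y\cap J$. A mark accounts for at most $2k$ inner vertices, and a crossing receives at most three marks. So (4) follows once we show that there are $O(m^2/(\sigma k))$ marks.

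This bound holds for the marks at defects. Every other mark is passed by pieces of total weight 1, since $\varphi=1$ on heavy edges.

For given $Y,J,r$, let $s(r)+2$ be the smallest short column with an occupied cell in row $r$. The marks of row $r$ satisfy $\gamma'_{s(r)}>0$. The passage of a piece through such a mark is *paid* if the piece crosses $\gamma_r=0$ or $\gamma'_{s(r)}=0$ backwards somewhere. The crossings of a wall by a piece alternate in direction. So by Lemma 13 the paid passages have weight $O(k)$ for each $(Y,J,r)$. Their total weight is $O(kN^2/h)=O(m^2/(\sigma k))$.

Now let a piece have two unpaid passages at distinct points $x_1$ and then $x_2$, belonging to cells $(i_1,r_1)$ and $(i_2,r_2)$. Both crossings are forward, and $r_1\ne r_2$. We claim that $|r_1-r_2|<\ell$.

The piece keeps $\gamma'_{s(r_1)}>0$ after $x_1$, so $i_2\ge s(r_1)-1$. By (6), applied to the cell $(s(r_1)+2,r_1)$, we get $r_2<r_1+\ell$.

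Suppose that $r_2\le r_1-\ell$. Then (6), applied to $(i_2,r_2)$, gives $i_2\ge i_1+4$. So between $x_1$ and $x_2$ the piece crosses the column wall $\gamma'_{i_1+2}=0$, at a point $y$. This is not a defect, so $y$ lies on a horizontal facet, of index $j$ say. Both passages are unpaid, hence $\gamma_{r_1}(y)>0>\gamma_{r_2}(y)$. This forces $r_1-1\le j\le r_2+1$, a contradiction.

Thus every piece has $O(\ell)$ unpaid passages. By (5) their total weight is $O(\ell m^{3/2}/\sigma^8)=O(m^2/(\sigma k))$, and (4) is proved.

*Proof of Theorem 1.* For thresholds $x\le\lambda$ use $\mathrm{hv}(x)\le m^2$. For $x>\lambda$, combine (4) with Lemma 4 to get $\mathrm{hv}(x)=O(\min(m^2/\sigma,\,m/x^2))$. Then (1) is
$$O\big(m+\lambda m^2+m^{3/2}\sigma^{-1/2}\big)=O(m^{3/2-\eta/2}).\qquad∎$$

## 6 Related Models

It remains to construct slow abstract programs. We describe them by *moves* on a triangulated 2-sphere: inserting a point into a triangle, flipping a diagonal, and deleting a point of degree three. A move is *fresh* if the point, diagonal or triangle that it creates has never been present before.

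Begin with a shelled cone over the first 2-sphere, attach one tetrahedron for each move, and close with a shelled cone over the last 2-sphere. If all moves are fresh, this is a shelling of a simplicial 3-sphere. RANDOM-EDGE sits on a triangle. Whenever a move destroys this triangle, it steps to a uniformly chosen one among the new triangles.

**Guiding the walk.** Consider a flip $pr\to qs$ in a quadrilateral $pqrs$, after which we want the walk to be on $qrs$. Replace it by four moves: insert a new point $y$ into $pqr$, flip $pr\to ys$, flip $yp\to qs$, and delete $y$.

The walk is involved in the third move with probability $1/2$, and only through it can it reach $pqs$. Repeat the replacement for that move, with $yqs$ as the desired triangle. With $g$ new points the probability of failure drops below $2^{-g}$. We call such a flip *guided*. Geometrically, these replacements are vertex cuts, which are also used in [10].

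**The spheres.** Let $n=2t^2$ and $w=2\lceil Ct\sqrt{\log t}\,\rceil$, where $C$ is a large constant. Take a cycle $o,c_1,\dots,c_n$, and cone off its outside. Inside, join all points of a path $b_0,\dots,b_w$ to $o$ and to an *apex* $c_p$. Join $b_0$ to $c_1,\dots,c_p$, and $b_w$ to $c_p,\dots,c_n$. The walk is in *position* $j$ if it is on the triangle formed by $b_j,b_{j+1}$ and the apex.

We use three operations.

- An *upward sweep* flips $c_pb_j\to c_{p-1}b_{j+1}$ for $j=0,\dots,w-1$, which makes $c_{p-1}$ the apex. Away from the ends it increases the position by a geometric random variable of mean 1. A *downward sweep* is its mirror image and makes $c_{p+1}$ the apex.
- To *renew* a point $z$, insert a new point $z'$ into a triangle at $z$ and flip the edges of $z$ one by one to $z'$. Delete $z$ when its degree is three. All these moves are fresh.
- To *jump* from $c_p$ to $c_q$, insert a new point $x$ into $c_pb_0b_1$, and flip $c_pb_j\to xb_{j+1}$ for $j=1,\dots,w-1$. Move from $c_p$ to $c_q$ by sweeps over the short path $b_0,x,b_w$. Then flip $xb_j\to c_qb_{j-1}$ for $j=w,\dots,2$, and delete $x$. For the walk this amounts to one upward and one downward sweep.

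A *phase* consists of the following, for $i=0,\dots,t-1$.

1. Sweep from the apex $c_{2it+1}$ to $c_{(2i+1)t}$.
2. Jump to $c_{(2i+2)t}$.
3. Sweep back to $c_{(2i+1)t+1}$.
4. Jump to $c_{(2i+2)t+1}$, or to $c_1$ if $i=t-1$.

Before each of these four steps we renew $b_0$ and $b_w$. In the last jump of a phase, while $x$ is the apex, we renew $b_1,\dots,b_{w-1}$, inserting the new points on the side of $o$. Each $c_p$ is the apex only once between two such renewals, so all moves are fresh.

In this last jump we guide $O(w)$ flips, with $g=\lceil2\log_2t\rceil$. The first sweep carries the walk to position $w-2$, the renewals keep it there, and the second sweep carries it to position $w/2$.

Start in position $w/2$. During a phase the position changes by $O(t^2)$ independent geometric variables, with signs. The partial sums of their means are $O(t)$ in absolute value. By Chernoff's bound, with probability $1-O(t^{-2})$ the position stays between $w/4$ and $3w/4$ until the last jump. The guided flips fail with probability $O(w/t^2)$. If nothing fails, the phase takes $\Omega(t^2)$ steps and ends in position $w/2$.

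A phase needs $O(w\log t)$ new points. We run $\lfloor t/(\log t)^{3/2}\rfloor$ phases. Then the sphere has $m=O(t^2)$ points, and all phases succeed with probability $1-o(1)$. The walk takes
$$\Omega\big(t^3/(\log t)^{3/2}\big)=\Omega\big((m/\log m)^{3/2}\big)$$
steps. This completes the proof of Theorem 2. ∎

By Theorem 1, these shellings do not come from linear programs once $m$ is large. Two questions remain open: what is the true exponent of RANDOM-EDGE on 4-polytopes, and does Theorem 3 hold for every $\delta<1/2$?
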